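\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Xv}{\boldsymbol X}
\newcommand{\gammav}{\boldsymbol\gamma}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\omegav}{\boldsymbol\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf A Short Proof of the Error Bound for\\ Semi-supervised Sparse Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-supervised sparse linear discriminant analysis ($S^3$LDA) is a classifier proposed by Lu and Qiao for high-dimensional data with few labels. Their main theorem bounds the distance between the penalized and unpenalized population solutions. Its proof relies on identifying the unpenalized solution with the Bayes direction through a long Gaussian calculation. This article proves the theorem without that step, by moving a solution slightly toward the Bayes direction and adding three one-line estimates. The argument needs only two moments, covers all local minimizers and gives smaller constants. It also closes a gap, since the omitted identification is false when the unlabeled loss has a large weight. We find the exact threshold for that weight and give an explicit counterexample.
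\end{abstract}

\section{Introduction}

A linear classifier assigns an observation $\Xv\in\R^d$ to one of two classes according to the sign of a linear score. When the classes are equally likely and Gaussian, with means $\pm\muv$ and a common covariance $\Sigma$, the best score is proportional to $\muv'\Sigma^{-1}\Xv$. Fisher's Linear Discriminant Analysis (LDA) \cite{fisher} estimates the Bayes direction $\Sigma^{-1}\muv$ from labeled data. For problems with many variables and few labels, Lu and Qiao \cite{LQ} proposed $S^3$LDA, which combines a squared error loss on the labeled data, a margin loss on the unlabeled data and an $\ell_1$ penalty. Their main result, Theorem 2 of \cite{LQ}, bounds the effect of the penalty on the population solution. All our references to \cite{LQ} concern the arXiv version.

\subsection{Working with a Sparsity Penalty}

Penalized versions of LDA include the direct sparse discriminant analysis of Mai, Zou and Yuan \cite{dsda} and the regularized optimal affine discriminant (ROAD) of Fan, Feng and Tong \cite{road}. Without the unlabeled loss, the population problem of $S^3$LDA is that of ROAD, to which Lu and Qiao refer for a similar bound. In this convex case the unpenalized solution is the Bayes direction, and it is enough to compare the values of the objective at the two solutions.

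\subsection{Working with a Non-convex Loss}

The unlabeled loss is the modified hinge loss of large-margin semi-supervised learning; see Wang and Shen \cite{wangshen}. It is not convex, so the unpenalized solution is no longer evident. A standard way to handle non-convex problems is to use only the first-order condition at a solution, in the direction of the target. Loh and Wainwright \cite{loh} study local optima of penalized $M$-estimators in this way. So do Elsener and van de Geer \cite{elsener}, who build on the ``two point inequality'' of van de Geer \cite{vdg}.

In this article, we show that an elementary form of this idea proves the theorem of Lu and Qiao without locating either solution. We know of no earlier proof other than theirs. No result from the works above is assumed.

Section 2 recalls the theorem and compares the two arguments. Section 3 states the results, Section 4 gives the counterexample and Section 5 concludes. The proofs are in the Appendix.

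\section{Semi-supervised LDA at the Population Level}

Let $\muv\neq\mathbf 0$, let $\Sigma$ be positive definite and put $\delta=1/(\muv'\Sigma^{-1}\muv)$. We assume throughout that
\begin{equation}\label{model}
\mathrm P(Y=\pm\delta)=\tfrac12,\qquad
\E(\Xv\mid Y=\pm\delta)=\pm\muv,\qquad
\operatorname{Cov}(\Xv\mid Y)=\Sigma .
\end{equation}
Thus $\E(Y\Xv)=\delta\muv$ and $\E(\Xv\Xv')=\tilde\Sigma:=\Sigma+\muv\muv'$. The \emph{Gaussian model} of \cite{LQ} is the special case in which $\Xv$ given $Y$ is normal.

Call $\omegav$ \emph{feasible} if $\omegav'\muv=1$. The only feasible multiple of the Bayes direction is
$$\omegav_B=\delta\Sigma^{-1}\muv .$$
Let $K$ be its support and $s=|K|$. For $C>0$, $\lambda\ge0$ and $U(z)=(1-|z|)_+$, the $S^3$LDA objective is
$$
Q_\lambda(\omegav)=\E(Y-\omegav'\Xv)^2+C\,\E\,U(\omegav'\Xv)+\lambda\|\omegav\|_1 .
$$
Minimization is always over feasible vectors. Global minimizers exist because $Q_\lambda$ is continuous and tends to infinity with $\|\omegav\|_2$.

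\subsection{Existing Proof}

Theorem 2 of \cite{LQ} states that, in the Gaussian model, minimizers $\omegav^\lambda$ of $Q_\lambda$ and $\omegav_\infty$ of $Q_0$ satisfy
\begin{equation}\label{LQbound}
\|\omegav^\lambda-\omegav_\infty\|_2\le
\frac{\lambda\sqrt s+C\sqrt{\lambda_{\max}(\tilde\Sigma)}}{\lambda_{\min}(\tilde\Sigma)},
\end{equation}
where $\lambda_{\max}$ and $\lambda_{\min}$ denote the extreme eigenvalues. The proof there has three stages. Propositions 1 and 2 of \cite{LQ} treat the two risks separately, the second by differentiating Gaussian integrals with moving limits and using a Lagrange multiplier. Theorem 1 of \cite{LQ} concludes that $\omegav_\infty=\omegav_B$ for every $C>0$. Finally, the inequality $Q_\lambda(\omegav^\lambda)\le Q_\lambda(\omegav_B)$ is expanded.

The Lagrange calculation, however, only finds a stationary point. For $d\ge2$ the risk $\E\,U(\omegav'\Xv)$ has no feasible minimizer, and for large $C$ the vector $\omegav_\infty$ is neither unique nor equal to $\omegav_B$; see Theorem \ref{thm:threshold} and its proof. The last stage therefore bounds $\|\omegav^\lambda-\omegav_B\|_2$, which need not be the left side of \eqref{LQbound}.

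\subsection{Proposed Proof}

We drop the first two stages. From the last we keep two elementary estimates, the Lipschitz bound for $U$ and the splitting of the $\ell_1$ norm along $K$. We apply them to a step of relative length $\eps\downarrow0$ toward $\omegav_B$, whereas Lu and Qiao take the full step $\eps=1$. A quadratic initially falls twice as fast as it does on average on the way to its minimum, so the small step halves the bound. The saving is just enough to join $\omegav^\lambda$ to $\omegav_\infty$ through $\omegav_B$ by the triangle inequality.

\section{Theoretical Property}

Write $m=\lambda_{\min}(\tilde\Sigma)$. We first bound the distance from any solution to the Bayes vector.

\begin{proposition}\label{prop}
Assume \eqref{model}. For all $C>0$ and $\lambda\ge0$, every local minimizer $\omegav$ of $Q_\lambda$ satisfies
$$\|\omegav-\omegav_B\|_2\le\frac{\lambda\sqrt s+C\sqrt m}{2m}.$$
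\end{proposition}

Using Proposition \ref{prop} with and without the penalty gives the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{model}, and let $C>0$ and $\lambda\ge0$. If $\omegav^\lambda$ and $\omegav_\infty$ are any local minimizers of $Q_\lambda$ and $Q_0$ respectively, then
$$\|\omegav^\lambda-\omegav_\infty\|_2\le\frac{\frac12\lambda\sqrt s+C\sqrt m}{m}.$$
In particular, \eqref{LQbound} holds.
\end{theorem}

Hence \eqref{LQbound} is true under both meanings that $\omegav_\infty$ has in \cite{LQ}: as a minimizer of $Q_0$, by Theorem \ref{thm:main}, and as the Bayes vector, by Proposition \ref{prop}.

The remaining result is not needed for \eqref{LQbound}. It tells when the two meanings agree, and so corrects Theorem 1 of \cite{LQ}. We take $d\ge2$, since for $d=1$ only $\omegav_B$ is feasible.

\begin{theorem}\label{thm:threshold}
Assume the Gaussian model with $d\ge2$. For $Z\sim N(0,1)$, define
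$$H(v)=\E\,U(1+\sqrt v\,Z),\qquad
\kappa=\sup_{v>\delta}\frac{H(\delta)-H(v)}{v-\delta}.$$
Then $0<\kappa<1/20$, and the following hold.
\begin{enumerate}
\item[(a)] If $C\le1/\kappa$, then $\omegav_B$ is a global minimizer of $Q_0$. It is the only one if $C<1/\kappa$, and in particular if $C\le20$.
\item[(b)] If $C>1/\kappa$, then $Q_0$ has at least two global minimizers, and none is a multiple of $\Sigma^{-1}\muv$.
\end{enumerate}
\end{theorem}

Part (b) also explains why \eqref{LQbound} must contain a term that does not vanish with $\lambda$: for large $C$, two solutions can differ even at $\lambda=0$.

\section{Numerical Example}

The failure of $\omegav_\infty=\omegav_B$ can be checked by hand.

\medskip
\textbf{Example 1:} Take the Gaussian model with $d=2$, $\Sigma=I$, $\muv=(1,0)'$ and $C=100$. Then $\delta=1$, $\omegav_B=(1,0)'$ and
$$Q_0\big((1,a)'\big)=1+a^2+100\,H(1+a^2),\qquad
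H(v)=\frac1{\sqrt{2\pi v}}\int U(z)\,e^{-(z-1)^2/(2v)}\,dz .$$
The function $U$ is a probability density with mean $0$ and variance $1/6$. Jensen's inequality therefore gives $H(1)\ge(2\pi)^{-1/2}e^{-7/12}>0.22$. Bounding the exponential by one gives $H(10)\le(20\pi)^{-1/2}<0.13$. Consequently
$$Q_0\big((1,3)'\big)<23<Q_0(\omegav_B).$$

\section{Conclusion}

The error bound of Lu and Qiao follows from one perturbation and the triangle inequality. The proof uses no normality, and it uses nothing about $U$ except that it is $1$-Lipschitz. It thus applies unchanged to other such losses, including the modified logistic loss $\log(1+e^{-|z|})$ mentioned in \cite{LQ}. The bound holds for every weight $C$, whereas exact recovery of the Bayes direction holds only up to the threshold of Theorem \ref{thm:threshold}. Like the original theorem, these results concern the population problem and do not address sampling error.

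\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop}}

Let $\gammav=\omegav-\omegav_B$, which we may assume is nonzero. Define $t>0$ by $t^2=\E(\gammav'\Xv)^2=\gammav'\tilde\Sigma\gammav$, so that $\|\gammav\|_2\le t/\sqrt m$. Since $\gammav'\muv=0$ and $\tilde\Sigma\omegav_B=(\delta+1)\muv$,
$$\E\big[(Y-\omegav'\Xv)\,\gammav'\Xv\big]
=\gammav'\big(\delta\muv-\tilde\Sigma\omegav_B-\tilde\Sigma\gammav\big)=-t^2 .$$
For $0<\eps<1$ the vector $\omegav_\eps=\omegav-\eps\gammav$ is feasible, and
\begin{align*}
\E(Y-\omegav_\eps'\Xv)^2-\E(Y-\omegav'\Xv)^2&=-2\eps t^2+\eps^2t^2,\\
\E\,U(\omegav_\eps'\Xv)-\E\,U(\omegav'\Xv)&\le\eps\,\E|\gammav'\Xv|\le\eps t,\\
\|\omegav_\eps\|_1-\|\omegav\|_1&\le\eps\sum_{k\in K}|\gamma_k|\le\eps t\sqrt{s/m}.
\end{align*}
The first line expands the square. The second holds because $U$ is $1$-Lipschitz, and the third because each coordinate outside $K$ is multiplied by $1-\eps$; both end with the Cauchy--Schwarz inequality. By local minimality, for all small $\eps$,
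$$0\le Q_\lambda(\omegav_\eps)-Q_\lambda(\omegav)
\le\eps t\Big\{-(2-\eps)t+C+\lambda\sqrt{s/m}\Big\}.$$
Dividing by $\eps t$ and letting $\eps\downarrow0$ gives $2t\le C+\lambda\sqrt{s/m}$. The claim follows from $\|\gammav\|_2\le t/\sqrt m$.\qed

\subsection*{Proof of Theorem \ref{thm:main}}

By the triangle inequality and Proposition \ref{prop} for $Q_\lambda$ and $Q_0$,
$$\|\omegav^\lambda-\omegav_\infty\|_2
\le\frac{\lambda\sqrt s+C\sqrt m}{2m}+\frac{C\sqrt m}{2m}
=\frac{\frac12\lambda\sqrt s+C\sqrt m}{m}.$$
This implies \eqref{LQbound} because $m\le\lambda_{\max}(\tilde\Sigma)$.\qed

\subsection*{Proof of Theorem \ref{thm:threshold}}

Let $\omegav=\omegav_B+\gammav$ with $\gammav'\muv=0$. Since $\Sigma\omegav_B=\delta\muv$, we have $v:=\omegav'\Sigma\omegav=\delta+\gammav'\Sigma\gammav$. The variable $\sgn(Y)\,\omegav'\Xv$ is $N(1,v)$ and $U$ is even. Hence $\E\,U(\omegav'\Xv)=H(v)$ and $\E(Y-\omegav'\Xv)^2=(\delta-1)^2+v$. For $\gammav\ne\mathbf 0$ this gives
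$$Q_0(\omegav)-Q_0(\omegav_B)
=(v-\delta)\left\{1-C\,\frac{H(\delta)-H(v)}{v-\delta}\right\}.$$
As $d\ge2$, every $v>\delta$ occurs. So $\omegav_B$ is a global minimizer exactly when $C\kappa\le1$, and it is the only one when $C\kappa<1$. If $C\kappa>1$, every global minimizer $\omegav_B+\gammav$ has $\gammav\ne\mathbf 0$, and $\omegav_B-\gammav$ is another one. It remains to show that $0<\kappa<1/20$.

Let $p_v$ be the $N(1,v)$ density, so that $H(v)=\int Up_v$. Since $\int U=1$, we have $0<H(v)\le(2\pi v)^{-1/2}$. Thus $H(v)\to0$ as $v\to\infty$, and $\kappa>0$. This also shows that the infimum of $\E\,U(\omegav'\Xv)$ over feasible vectors is zero and is not attained.

Finally, the identity $\partial p_v/\partial v=p_v''/2$ and integration by parts give
$$H'(v)=\frac{p_v(-1)-2p_v(0)+p_v(1)}2
=\frac{q^4-2q+1}{2\sqrt{2\pi v}},\qquad q=e^{-1/(2v)} .$$
The polynomial $q^4-2q+1$ has minimum $1-\frac32\,2^{-1/3}>-\frac15$. It is negative only if $q>\frac12$, that is, only if $2\pi v>\pi/\log2$. By the mean value theorem,
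$\kappa\le\frac1{10}\sqrt{(\log2)/\pi}<\frac1{20}$.\qed

\begin{thebibliography}{9}

\bibitem{fisher}
R.~A. Fisher, ``The use of multiple measurements in taxonomic problems,'' \emph{Annals of Eugenics}, vol.~7, pp.~179--188, 1936.

\bibitem{LQ}
Q.~Lu and X.~Qiao, ``Sparse Fisher's linear discriminant analysis for partially labeled data,'' arXiv:1509.05438, 2015. A later version, not examined here, appeared in \emph{Statistical Analysis and Data Mining}.

\bibitem{dsda}
Q.~Mai, H.~Zou, and M.~Yuan, ``A direct approach to sparse discriminant analysis in ultra-high dimensions,'' \emph{Biometrika}, vol.~99, pp.~29--42, 2012.

\bibitem{road}
J.~Fan, Y.~Feng, and X.~Tong, ``A road to classification in high dimensional space: the regularized optimal affine discriminant,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~74, pp.~745--771, 2012. arXiv:1011.6095.

\bibitem{wangshen}
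J.~Wang and X.~Shen, ``Large margin semi-supervised learning,'' \emph{Journal of Machine Learning Research}, vol.~8, pp.~1867--1891, 2007.

\bibitem{loh}
P.-L. Loh and M.~J. Wainwright, ``Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima,'' \emph{Journal of Machine Learning Research}, vol.~16, pp.~559--616, 2015. arXiv:1305.2436.

\bibitem{elsener}
A.~Elsener and S.~van de Geer, ``Sharp oracle inequalities for stationary points of nonconvex penalized $M$-estimators,'' arXiv:1802.09733, 2018.

\bibitem{vdg}
S.~van de Geer, \emph{Estimation and Testing under Sparsity}, vol.~2159 of Lecture Notes in Mathematics. Springer, 2016.

\end{thebibliography}

\end{document}
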